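\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\tuple}{(\boldsymbol{\theta},\boldsymbol{R},\boldsymbol{\Lambda})}
\newcommand{\region}{\mathcal{R}(\boldsymbol{\epsilon})}

\title{A Short Proof of the Inner Bound for Privacy-aware Hypothesis Testing in the Gray--Wyner Network, with a Corrected Privacy Term}
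\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer helps two detectors with side information to test a hypothesis over a Gray--Wyner network, while hiding a latent source from each. The sources are memoryless with finite alphabets, and the observer's marginal is the same under both hypotheses. We give a short, self-contained proof of the inner bound of Abbasalipour and Mirmohseni for this problem, using a deterministic block quantizer followed by ordinary binning. Their theorem, as printed, is a corollary of ours. The printed statement is degenerate, however, because one of its minima includes the empty set. We show that the stronger statement obtained by excluding that set is false. Our theorem attains all the rates and error exponents of the stronger statement, with its equivocation reduced by an explicit term. In our counterexample, with vanishing type I error, this reduction is exactly what is necessary.
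\end{abstract}

\section{Introduction}

Consider an observer that is connected to two detectors by a common link and by one private link each. Each detector combines what it receives with its own data to decide between two joint distributions. A finer description improves the decisions, but it also reveals more about latent sources that the observer wishes to hide. Abbasalipour and Mirmohseni \cite[Theorem 1]{AM} gave an inner bound on the resulting trade-off among rates, type II error exponents and equivocations.

Their proof simulates a noisy test channel by means of shared randomness. The simulation error enters the type II error, so it has to be exponentially small. This calls for two non-asymptotic theorems on the output statistics of random binning, a comparison of two protocols in total variation, and the removal of the shared randomness.

We avoid the simulation. We first replace the test channel by a \emph{function} of a source block of fixed length. Only normalized entropies and divergences matter in this step, so no speed of convergence is needed. The quantized blocks are then exactly i.i.d.\ under both hypotheses. The error analysis reduces to Sanov's bound and a union bound, and the privacy analysis to the chain rule.

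\subsection{Background}

Testing under a rate constraint goes back to Ahlswede and Csisz\'ar \cite{AC}. Han \cite{Han} introduced the exponent \eqref{eq:G} below and the one-bit typicality message. Shimokawa, Han and Amari \cite{SHA} added binning. For two detectors without privacy, Salehkalaibar, Wigger and Timo \cite{SWT} studied testing against independence on the Gray--Wyner network \cite{GW}, and Salehkalaibar and Wigger \cite{SW} studied general hypotheses on broadcast channels. For one detector, Sreekumar, Cohen and G\"und\"uz \cite{SCG} combined the exponent of \cite{SHA} with an equivocation bound, using a likelihood encoder and soft covering. The argument of \cite{AM} builds on \cite{YAG}; we know of no other proof of their bound.

Our ingredients are classical. Quantizing blocks and then applying Slepian--Wolf coding across them is the method of Wyner and Ziv \cite{WZ}. Tests across coded blocks appear in \cite{AC,RW,SWT}. Lemma~\ref{lem:cover} is the usual two-layer covering argument \cite{GW,EK}. Lemma~\ref{lem:inherit}(a) is a form of the Ahlswede--K\"orner lemma; see \cite{MMRV}, and \cite{SC} for a related property of good source codes. Our decision rule, and the division of its errors between true and false candidates, follow Protocol A of \cite{AM}.

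\subsection{Main contributions}

All results concern the model of \cite{AM}, with finite alphabets and $p_X=q_X$.
\begin{enumerate}
\item We prove an inner bound that contains \cite[Theorem 1]{AM} as printed. It needs neither the third exponent of that theorem nor its ten rate inequalities. The proof uses only entropy inequalities, elementary typicality and Sanov's bound.
\item The derivation in \cite{AM} aims at a stronger statement than the printed one. We refute the privacy claim of that statement by a binary example.
\item We prove the rates and exponents of the stronger statement in full. We prove its privacy claim up to a loss equal to the rate of the other detector's private description that has to use the common link. The example shows that this loss cannot be reduced in general.
\end{enumerate}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves the inner bound. The appendices contain the covering argument and the verification of the example.

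\section{Preliminaries and System Model}\label{sec:model}

\subsection{Notations and Definitions}

Alphabets are finite, logarithms are binary, and $[a]^+=\max\{a,0\}$. The index $j\in\{1,2\}$ names a detector and $k=3-j$ names the other one. We write $Y_{\cS}=(Y_i)_{i\in\cS}$ and $[0:2]=\{0,1,2\}$.

\begin{definition}[Typical sequence]
A sequence of length $\ell$ is typical for a pmf $p$ if its type $\hat p$ satisfies $|\hat p(a)-p(a)|\le \ell^{-1/3}p(a)$ for every letter $a$.
\end{definition}

Typicality will always refer to the null hypothesis. The components of a typical tuple of sequences are typical. We use three standard facts, for fixed alphabets and $\ell\to\infty$.
\begin{itemize}
\item[(T1)] An i.i.d.\ $p$ sequence is typical with probability tending to one, by Chebyshev's inequality.
\item[(T2)] Uniformly over typical pairs, $p(a^\ell|b^\ell)=2^{-\ell H(A|B)+o(\ell)}$. Hence at most $2^{\ell H(A|B)+o(\ell)}$ sequences $a^\ell$ form a typical pair with a given $b^\ell$.
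\item[(T3)] Let closed sets $\Pi_\ell$ of pmfs on $\mathcal A$ decrease to $\Pi$, and let $c$ be a real number with $c\le\min_{\pi\in\Pi}D(\pi\|q)$. Then the type of an i.i.d.\ $q$ sequence lies in $\Pi_\ell$ with probability at most $2^{-\ell c+o(\ell)}$.
\end{itemize}
Fact (T3) follows from Sanov's bound $(\ell+1)^{|\mathcal A|}2^{-\ell\min_{\Pi_\ell}D(\pi\|q)}$ \cite[Theorem 11.4.1]{CT}, by compactness and the lower semicontinuity of divergence.

\subsection{System Model and Problem Formulation}

The sources $(X^n,Z_1^n,Z_2^n,S_1^n,S_2^n)$ are i.i.d.\ with pmf $p$ under $H_0$ and $q$ under $H_1$, where $p_X=q_X$. We discard the letters $x$ of probability zero. The observer maps $X^n$, possibly at random, to messages $M_0,M_1,M_2$, where $M_i$ takes at most $2^{nR_i}$ values. Detector $j$ decides from $(Z_j^n,M_0,M_j)$. Let $\alpha_{n,j}$ be its probability of rejecting $H_0$ under $p$, and $\beta_{n,j}$ its probability of accepting $H_0$ under $q$.

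\begin{definition}[Achievable region \cite{AM}]
Let $\boldsymbol\epsilon\in[0,1)^2$. A nonnegative tuple $\tuple$ is achievable if some sequence of codes satisfies, for $j=1,2$,
\[
\limsup_{n}\alpha_{n,j}\le\epsilon_j,\qquad
\limsup_{n}-\tfrac1n\log\beta_{n,j}\ge\theta_j,\qquad
H(S_j^n|Z_j^n,M_0,M_j)\ge n\Lambda_j .
\]
The closure of the set of achievable tuples is $\region$.
\end{definition}

Equivocation may be measured under either hypothesis, provided that its single-letter bound is evaluated under the same one. Our codes meet both bounds at once. Other information quantities refer to $p$ unless stated otherwise.

\section{Main Result}\label{sec:main}

Fix a test channel $p_{Y_{[0:2]}|X}$ and extend both $p$ and $q$ by it. Thus $Y_{[0:2]}$ is independent of the other sources given $X$. Put $W_j=(Y_0,Y_j)$. Fix rates $R_0,R_1,R_2\ge0$ and real numbers $\tilde R_0,\tilde R_1,\tilde R_2$ such that
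\begin{equation}\label{eq:tilde}
\sum_{i\in\cS}\tilde R_i<H(Y_{\cS}|X)\qquad\text{for all }\emptyset\ne\cS\subseteq[0:2].
\end{equation}
For a pmf $\pi$ of $(X,Y_{[0:2]},Z_j)$, let $d_j(\pi)=D(\pi\|q_{XZ_j}p_{Y_{[0:2]}|X})$. The constraint sets of \cite{AM} are
\begin{align*}
\cK_{0,j}&=\{\pi:\pi_{XY_{[0:2]}}=p_{XY_{[0:2]}},\ \pi_{W_jZ_j}=p_{W_jZ_j}\},\\
\cK_{1,j}&=\{\pi:\pi_{XY_{[0:2]}}=p_{XY_{[0:2]}},\ \pi_{Z_j}=p_{Z_j}\},\\
\cK_{2,j}&=\{\pi:\pi_{Z_j}=p_{Z_j}\}.
\end{align*}
With $D_j=\min_{\cK_{1,j}}d_j$, its three exponents are
\begin{align}
E_{0,j}&=\min_{\pi\in\cK_{0,j}}d_j(\pi),\nonumber\\
E_{1,j}&=D_j+\min_{\emptyset\ne\cS\subseteq\{0,j\}}
\Big(\sum_{i\in\cS}(R_i+\tilde R_i)-H(Y_{\cS}|Z_j,Y_{\{0,j\}\setminus\cS})\Big),\label{eq:E1}\\
E_{2,j}&=\min_{\pi\in\cK_{2,j}}\Big\{d_j(\pi)+\frac12\Big[\min_{\cS\subseteq[0:2]}
\Big(H_\pi(Y_{\cS}|X)-\sum_{i\in\cS}\tilde R_i\Big)\Big]^+\Big\}.\label{eq:E2}
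\end{align}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:tilde}, and let $0\le\theta_j\le\min\{E_{0,j},E_{1,j}\}$ for $j=1,2$. Define
\[
\rho_j=[\theta_j-D_j]^+,\qquad
\tau_j=\begin{cases}
\big[I(X;Y_j|Y_0,Z_j)+\rho_j-R_j\big]^+,&\rho_j>0,\\
0,&\rho_j=0.
\end{cases}
\]
Then $\tuple\in\region$ for every $\boldsymbol\epsilon\in[0,1)^2$ whenever
\[
0\le\Lambda_j\le\big[H(S_j|Z_j,Y_0,Y_j)-\tau_k\big]^+,\qquad j=1,2,\quad k=3-j.
\]
Moreover, $\tau_j\le[\tilde R_j-H(Y_j|X,Y_0)]^+$.
\end{theorem}

The theorem of \cite{AM} also imposes ten rate inequalities. Put $a_j=I(X;Y_0|Z_j)$, $b_j=I(X;Y_j|Y_0,Z_j)$, $c_j=I(Y_0;Y_j|Z_j)$ and $g=I(Y_1;Y_2|X,Y_0)$. The inequalities say that, for $j=1,2$,
\begin{equation}\label{eq:ten}
\begin{gathered}
R_0>a_j-c_j,\qquad R_j>I(X;Y_j|Z_j)-c_j,\qquad R_0+R_j>a_j+b_j,\\
R_0+R_j>a_k+b_j-c_k,\qquad R_1+R_2>b_1+b_2+g-I(Y_1,Y_2;Y_0|X),\\
R_0+R_1+R_2>a_j+b_1+b_2+g,\qquad 2R_0+R_1+R_2>a_1+a_2+b_1+b_2+g.
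\end{gathered}
\end{equation}

\begin{corollary}[{\cite[Theorem 1]{AM}}]\label{cor:AM}
Assume \eqref{eq:tilde} and \eqref{eq:ten}. If $0\le\theta_j\le\min\{E_{0,j},E_{1,j},E_{2,j}\}$ and $0\le\Lambda_j\le H(S_j|Z_j,Y_0,Y_j)$ for $j=1,2$, then $\tuple\in\region$ for every $\boldsymbol\epsilon\in[0,1)^2$.
\end{corollary}

\begin{proof}
The choice $\cS=\emptyset$ shows that the bracket in \eqref{eq:E2} is zero. Since $\cK_{1,j}\subseteq\cK_{2,j}$, we have $\theta_j\le E_{2,j}\le D_j$. So Theorem~\ref{thm:main} applies with $\tau_1=\tau_2=0$.
\end{proof}

The vanishing of the bracket makes the printed statement degenerate: $E_{2,j}=D(p_{Z_j}\|q_{Z_j})$, an exponent that needs no communication. The estimates in \cite[Appendix B]{AM} involve only nonempty sets, and this is presumably what was meant. Let $E'_{2,j}$ be \eqref{eq:E2} with $\cS\ne\emptyset$. We call Corollary~\ref{cor:AM} with $E'_{2,j}$ in place of $E_{2,j}$ the \emph{strong form} of the bound.

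Theorem~\ref{thm:main} has no third exponent, so it gives all the rates and exponents of the strong form. It gives the entire strong form when $\tau_1=\tau_2=0$, and in particular when $\tilde R_j\le H(Y_j|X,Y_0)$ for $j=1,2$. Without some such restriction, the strong form is false.

\begin{proposition}\label{prop:example}
Let $X$ be a uniform bit, let $S_1=X$, and let $Z_1,S_2$ be constant. Let $Z_2=X$ under $H_0$, and let $Z_2$ be an independent uniform bit under $H_1$. With a further independent uniform bit $N$, take
\[
Y_0=Y_1=N,\qquad Y_2=X\oplus N,\qquad (R_0,R_1,R_2)=(2,2,0),\qquad \tilde R_0=\tilde R_1=\tilde R_2=\tfrac14 .
\]
\begin{itemize}
\item[(a)] The tuple with $\boldsymbol\theta=(0,\frac18)$ and $\boldsymbol\Lambda=(1,0)$ meets the hypotheses of the strong form, but lies outside $\region$ for every $\boldsymbol\epsilon\in[0,1)^2$.
\item[(b)] For $\theta_1=0$ and $0\le\theta_2\le\frac14$, Theorem~\ref{thm:main} gives $\Lambda_1=1-\tau_2=1-\theta_2$. If $\epsilon_2=0$, no larger $\Lambda_1$ is possible.
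\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\begin{remark}
In \cite[Section IV-C]{AM}, the equivocation is computed under a product law. That law approximates the scheme while its shared bin indices $F_0,F_1,F_2$ are random. Once they are fixed, they become part of the code. Detector $j$ then knows $F_k$, which is a function of $Y_k^n$ rather than of $(Y_0^n,Y_j^n)$. The computation does not account for this information.
\end{remark}

\section{Proof of the Main Result}\label{sec:proof}

Subsection~\ref{sec:block} replaces the test channel by a function of a block. Subsection~\ref{sec:code} bins sequences of quantized blocks and bounds the error probabilities. Subsection~\ref{sec:privacy} bounds the equivocation and completes the proof.

\subsection{Replacing the test channel by a function}\label{sec:block}

Upright bold letters denote blocks of length $m$, as in $\bX=X^m$ and $\bZ_j=Z_j^m$. Let $T$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Any two random blocks satisfy
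\begin{equation}\label{eq:single}
H(\mathbf A|\mathbf B)\le\sum_{t=1}^m H(\mathbf A_t|\mathbf B_t)\le mH(\mathbf A_T|\mathbf B_T).
\end{equation}
The blocks $\bY_i\in\mathcal Y_i^m$ will be functions of $\bX$, and we put $\bW_j=(\bY_0,\bY_j)$. In the next two lemmas, $(W,\bW)$ is any one of $(Y_0,\bY_0)$, $(W_1,\bW_1)$, $(W_2,\bW_2)$, or a pair of constants. Limits are taken as $m\to\infty$.

\begin{lemma}\label{lem:cover}
There are functions $\bY_0,\bY_1,\bY_2$ of $\bX$ such that, for each of these pairs, $H(\bW)\le mI(X;W)+o(m)$ and the law of $(\bX_T,\bW_T)$ tends to $p_{XW}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

Since $p_X=q_X$, the lemma holds under both hypotheses. We next show that such functions are as good as the test channel. Define Han's exponent
\begin{equation}\label{eq:G}
G_j(W)=\min\big\{D(\pi\|q_{XWZ_j}):\ \pi_{XW}=p_{XW},\ \pi_{WZ_j}=p_{WZ_j}\big\},
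\end{equation}
and let $G_j^m(\bW)$ be the same quantity for the triple $(\bX,\bW,\bZ_j)$. Extend a feasible $\pi$ in \eqref{eq:G} by drawing the missing auxiliaries from their conditional law given $(X,W)$. The divergence does not change. The extension lies in $\cK_{0,j}$ if $W=W_j$, and in $\cK_{1,j}$ if $W$ is constant. Hence
\begin{equation}\label{eq:GE}
G_j(W_j)\ge E_{0,j},\qquad G_j(\const)\ge D_j .
\end{equation}

\begin{lemma}\label{lem:inherit}
The functions of Lemma~\ref{lem:cover} have the following properties.
\begin{itemize}
\item[(a)] For $V=Z_j$ or $V=(S_j,Z_j)$, and under either hypothesis, $H(\bW|\bV)=mI(X;W|V)+o(m)$.
\item[(b)] $\liminf_m \frac1m G_j^m(\bW)\ge G_j(W)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sources are memoryless and $\bW$ is a function of $\bX$. So the law of $(\bX_T,\bW_T,\bV_T)$ is that of $(\bX_T,\bW_T)$ followed by the channel from $X$ to $V$, and it tends to the law of $(X,W,V)$. By \eqref{eq:single} and the continuity of entropy,
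\begin{align*}
H(\bW|\bV)&=H(\bW)-mH(V)+H(\bV|\bW)\le m\big(I(X;W)-I(V;W)\big)+o(m),\\
H(\bW|\bV)&=mH(X|V)-H(\bX|\bV,\bW)\ge mI(X;W|V)-o(m).
\end{align*}
The two bounds agree because $W-X-V$ is a Markov chain.

(b) We omit the index $j$. Let $\pi$ attain $G^m(\bW)$, and let $\sigma$ be the law of $(\bX_T,\bW_T,\bZ_T)$ under $\pi$. Since $\pi_{\bX\bW}=p_{\bX\bW}=q_{\bX\bW}$, inequality \eqref{eq:single} gives
\begin{align*}
G^m(\bW)&=-H_\pi(\bZ|\bX,\bW)-m\,\mathbb E_\sigma\log q(Z|X)\\
&\ge -mH_\sigma(Z|X,W)-m\,\mathbb E_\sigma\log q(Z|X)
= mD(\sigma\|\sigma_{XW}\,q_{Z|X}),
\end{align*}
where the value $+\infty$ is allowed. The constraints on $\pi$ imply that $(\bX_T,\bW_T)$ and $(\bW_T,\bZ_T)$ each have the same law under $\pi$ as under $p$. As in (a), it follows that $\sigma_{XW}\to p_{XW}$ and $\sigma_{WZ}\to p_{WZ}$. Thus every limit point of $\sigma$ is feasible in \eqref{eq:G}, while $\sigma_{XW}q_{Z|X}\to q_{XWZ}$. Compactness and the joint lower semicontinuity of divergence prove the claim.
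\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:code}

\medskip\noindent\emph{Step 1: Allocating the rates.}

Let $u_j=[\tilde R_j-H(Y_j|X,Y_0)]^+$. Apply \eqref{eq:tilde} to $\{0,j\}$ and to $[0:2]$, and use $H(Y_{[0:2]}|X)\le H(W_j|X)+H(Y_k|X,Y_0)$. This gives
\[
u_k\le H(W_j|X)-\tilde R_0-\tilde R_j .
\]
Suppose that $\rho_j>0$. Since $\theta_j\le E_{1,j}$, the sets $\{j\}$ and $\{0,j\}$ in \eqref{eq:E1} and the Markov chain $W_j-X-Z_j$ give
\begin{align*}
I(X;Y_j|Y_0,Z_j)+\rho_j&\le R_j+\tilde R_j-H(Y_j|X,Y_0)\le R_j+u_j,\\
I(X;W_j|Z_j)+\rho_j&\le R_0+R_j+\tilde R_0+\tilde R_j-H(W_j|X)\le R_0+R_j-u_k.
\end{align*}
The first line shows that $\tau_j\le u_j$, which also holds when $\rho_j=0$. This is the last assertion of the theorem.

Now set $r_0=R_0-\tau_1-\tau_2$ and $r_j=R_j+\tau_j$. The definition of $\tau_j$ and the second line, with $\tau_k\le u_k$, yield
\begin{equation}\label{eq:rates}
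r_j\ge I(X;Y_j|Y_0,Z_j)+\rho_j,\qquad r_0+r_j\ge I(X;W_j|Z_j)+\rho_j\qquad\text{if }\rho_j>0.
\end{equation}
Also $r_0\ge0$. This is clear if $\tau_1=\tau_2=0$. If $\tau_j>0$, the first inequality in \eqref{eq:rates} is an equality, and subtracting it from the second gives $r_0\ge I(X;Y_0|Z_j)$.

\medskip\noindent\emph{Step 2: Constructing the code.}

Let $\eta>0$. By \eqref{eq:GE} and Lemma~\ref{lem:inherit}(b), all large $m$ satisfy
\begin{equation}\label{eq:blockG}
G_j^m(\bW_j)\ge m(\theta_j-\eta),\qquad G_j^m(\const)\ge m(\theta_j-\rho_j-\eta).
\end{equation}
Apply Lemma~\ref{lem:inherit}(a) to $\bW_j$ and $\bY_0$, and use the chain rule and \eqref{eq:rates}. For large $m$ we obtain
\begin{equation}\label{eq:blockH}
H(\bY_j|\bY_0,\bZ_j)\le m(r_j-\rho_j+\eta),\qquad
H(\bW_j|\bZ_j)\le m(r_0+r_j-\rho_j+\eta)\qquad\text{if }\rho_j>0.
\end{equation}
The same lemma gives $I(\bS_j;\bW_j|\bZ_j)=H(\bW_j|\bZ_j)-H(\bW_j|\bS_j,\bZ_j)=mI(S_j;W_j|Z_j)+o(m)$. So for large $m$, under either hypothesis,
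\begin{equation}\label{eq:blockS}
H(\bS_j|\bZ_j,\bW_j)\ge m\big(H(S_j|Z_j,W_j)-\eta\big).
\end{equation}

Fix one $m$ satisfying \eqref{eq:blockG}--\eqref{eq:blockS} for both $j$, and let $n=m\ell$ with $\ell\to\infty$. We treat each block as one letter and quantize the blocks separately. The sequence $(\bX^\ell,\bW_j^\ell,\bZ_j^\ell,\bS_j^\ell)$ is then i.i.d.\ under each hypothesis.

Give each sequence $\by_0^\ell$ a label $B_0(\by_0^\ell)$ of $\lceil nr_0\rceil$ bits. Give each pair $(\by_0^\ell,\by_j^\ell)$ a label $B_j(\by_0^\ell,\by_j^\ell)$ of $\lceil nr_j\rceil$ bits. All labels are uniform and independent.

On the common link the observer sends a flag that says whether $\bX^\ell$ is typical, the label $B_0(\bY_0^\ell)$, and the first $\lceil n\tau_j\rceil$ bits of $B_j(\bW_j^\ell)$ for $j=1,2$. The rest of $B_j(\bW_j^\ell)$ goes on private link $j$. Thus link $i$ carries at most $nR_i+4$ bits.

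Call $(\by_0^\ell,\by_j^\ell)$ a \emph{candidate} for Detector $j$ if $(\by_0^\ell,\by_j^\ell,\bZ_j^\ell)$ is typical. The detector accepts $H_0$ if and only if $\bX^\ell$ is typical and some candidate has the received labels $B_0$ and $B_j$.

\medskip\noindent\emph{Step 3: Bounding the errors.}

Consider the events
\[
\mathcal A_j=\{\bX^\ell\text{ and }(\bW_j^\ell,\bZ_j^\ell)\text{ are each typical}\},\qquad
\mathcal C_j=\{\bX^\ell\text{ and }\bZ_j^\ell\text{ are each typical}\}.
\]
They do not depend on the labels. The event $\mathcal A_j$ implies acceptance, and acceptance implies $\mathcal C_j$.

\emph{Type I error.} By (T1), $\alpha_{n,j}\le1-p(\mathcal A_j)\to0$ for every choice of labels.

\emph{Type II error.} By (T3) and \eqref{eq:blockG},
\[
q(\mathcal A_j)\le2^{-n(\theta_j-\eta)+o(n)},\qquad q(\mathcal C_j)\le2^{-n(\theta_j-\rho_j-\eta)+o(n)}.
\]
We claim that the average over the labels satisfies
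\begin{equation}\label{eq:beta}
\mathbb E\beta_{n,j}\le2^{-n(\theta_j-2\eta)+o(n)}.
\end{equation}
If $\rho_j=0$, this follows from $\beta_{n,j}\le q(\mathcal C_j)$.

Let $\rho_j>0$, and fix source sequences in $\mathcal C_j\setminus\mathcal A_j$. Every candidate then differs from $\bW_j^\ell$. A candidate with $\by_0^\ell=\bY_0^\ell$ has the received labels with probability at most $2^{-nr_j}$. Any other candidate has them with probability at most $2^{-n(r_0+r_j)}$. We count both kinds by (T2) and apply \eqref{eq:blockH}. The probability of acceptance is at most
\[
2^{\ell H(\bY_j|\bY_0,\bZ_j)-nr_j+o(n)}+2^{\ell H(\bW_j|\bZ_j)-n(r_0+r_j)+o(n)}\le2^{-n(\rho_j-\eta)+o(n)}.
\]
Hence $\mathbb E\beta_{n,j}\le q(\mathcal A_j)+q(\mathcal C_j)2^{-n(\rho_j-\eta)+o(n)}$, which proves \eqref{eq:beta}.

By Markov's inequality, some choice of labels has $\beta_{n,j}\le3\,\mathbb E\beta_{n,j}$ for both $j$. We fix that choice.

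\subsection{Privacy constraints}\label{sec:privacy}

Whatever the labels, $(M_0,M_j)$ is determined by $\bW_j^\ell$, the flag, and the $\lceil n\tau_k\rceil$ bits of $B_k(\bW_k^\ell)$ sent on the common link. Conditioning on one bit lowers an entropy by at most one. Therefore, by \eqref{eq:blockS},
\begin{align*}
H(S_j^n|Z_j^n,M_0,M_j)&\ge \ell H(\bS_j|\bZ_j,\bW_j)-n\tau_k-2\\
&\ge n\big(H(S_j|Z_j,W_j)-\tau_k-\eta\big)-2 .
\end{align*}

If $m$ does not divide $n$, the code ignores the last incomplete block. For all large $n$ we thus have codes with rates $R_i+\eta$ and equivocation rates at least $[\Lambda_j-2\eta]^+$. Their type I errors vanish, and their type II exponents are at least $[\theta_j-2\eta]^+$. For the finitely many remaining $n$, constant messages give equivocation $nH(S_j|Z_j)\ge n\Lambda_j$. Since $\region$ is closed, letting $\eta\to0$ proves Theorem~\ref{thm:main}. \hfill$\square$

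\begin{remark}
Suppose that the observer shares with each Detector $j$ an independent uniform key of rate $\tilde R_j\ge0$, unknown to the other detector, as in Protocol B of \cite{AM}. Since $\tau_j\le\tilde R_j$, the bits of $B_j$ on the common link can be encrypted with a one-time pad. They are then independent of the sources and of everything else the other detector sees, and the loss term disappears. So the entire strong form holds in the model with these keys.
\end{remark}

\appendices

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

In this appendix, $p$ denotes product laws and typicality refers to length $m$. Let $I_0=I(X;Y_0)$ and $I_j=I(X;Y_j|Y_0)$. By (T2), there is $\gamma_m=o(m)$ such that typical pairs and typical triples satisfy, respectively,
\begin{equation}\label{eq:ratio}
p(\by_0)\ge2^{-mI_0-\gamma_m}p(\by_0|\bx),\qquad
p(\by_j|\by_0)\ge2^{-mI_j-\gamma_m}p(\by_j|\bx,\by_0).
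\end{equation}
Call $(\bx,\by_0)$ \emph{good} if it is typical and, for each $j$, a draw from $p(\by_j|\bx,\by_0)$ completes it to a typical triple with probability at least $1/2$. Call $\bx$ \emph{good} if a draw from $p(\by_0|\bx)$ completes it to a good pair with probability at least $1/2$. By (T1) and two uses of Markov's inequality, $\bX$ is good with probability tending to one.

Let $L_i=\lceil m^2\,2^{mI_i+\gamma_m}\rceil$. Draw a list of $L_0$ independent words from $p(\by_0)$. For each $j$ and each $\by_0$ of positive probability, draw a list of $L_j$ independent words from $p(\by_j|\by_0)$. We require that the first list complete every good $\bx$ to a good pair. We also require that both lists attached to $\by_0$ complete every good pair $(\bx,\by_0)$ to a typical triple. By \eqref{eq:ratio}, each requirement fails with probability at most
\[
\big(1-\tfrac12\,2^{-mI_i-\gamma_m}\big)^{L_i}\le e^{-m^2/2}.
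\]
There are at most $3|\mathcal X|^m|\mathcal Y_0|^m$ requirements, so for large $m$ some lists meet them all.

For good $\bX$, let $\bY_0$, and then $\bY_1$ and $\bY_2$, be the first such completions. For other $\bX$, take the first entries of the corresponding lists. Then $\bY_0$ takes at most $L_0$ values and $\bW_j$ takes at most $L_0L_j$ values, which gives the entropy bounds. The pair $(\bX,\bW)$ is typical with probability tending to one. Its expected type is the law of $(\bX_T,\bW_T)$, which therefore tends to $p_{XW}$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\emph{The rate conditions.} Every nonempty $\cS$ has $H(Y_{\cS}|X)=1$, so \eqref{eq:tilde} holds. Under $p$, the quantities $a_j$, $b_j$, $g$ and $I(X;Y_j|Z_j)$ vanish, while $c_1=c_2=I(Y_1,Y_2;Y_0|X)=1$. So \eqref{eq:ten} holds. Also $H(S_1|Z_1,Y_0,Y_1)=H(X|N)=1$.

\emph{The exponents.} We have $D_1=D_2=0$, because the law under $q$ belongs to $\cK_{1,j}$. Hence
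\[
E_{1,1}=\min\{\tfrac94,\tfrac94,\tfrac72\}=\tfrac94,\qquad E_{1,2}=\min\{\tfrac94,\tfrac14,\tfrac32\}=\tfrac14 .
\]
As $E_{0,1}$ and $E'_{2,1}$ are nonnegative, $\theta_1=0$ is allowed.

Under $q$, the triple $(X,Y_0,Z_2)$ is uniform on eight points and determines $Y_1$ and $Y_2$. Every $\pi\in\cK_{0,2}$ has $X=Y_0\oplus Y_2=Z_2$ with $(X,Y_0)$ uniform, so $E_{0,2}=1$. Now let $\pi$ be any pmf with $d_2(\pi)<\infty$, and put $h=H_\pi(Y_0|X)\le1$. Then $H_\pi(Y_{\cS}|X)=h$ for all nonempty $\cS$, and $d_2(\pi)=3-H_\pi(X,Y_0,Z_2)\ge1-h$. The objective in $E'_{2,2}$ is therefore at least
\[
1-h+\tfrac12\big(h-\tfrac34\big)\ge\tfrac18 .
\]
So the tuple in (a) meets all the hypotheses of the strong form. In Theorem~\ref{thm:main}, any $\theta_2\in[0,\frac14]$ is allowed, and $\tau_2=\rho_2=\theta_2$.

\emph{A converse.} We use the weak converse argument for testing against independence \cite{AC}. Take any code for this source, possibly stochastic, with equivocation at least $n\Lambda_1$ at Detector 1. This equivocation is the same under both hypotheses. Since $H(X^n|M_0)\ge H(X^n|M_0,M_1)\ge n\Lambda_1$, the pair $M=(M_0,M_2)$ satisfies
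\[
I(M;X^n)\le I(M_0;X^n)+H(M_2)\le n(1-\Lambda_1+R_2).
\]
Under $H_0$, the law of $(M,Z_2^n)$ is that of $(M,X^n)$. Under $H_1$, it is the product of the same marginals. The divergence between these laws is $I(M;X^n)$. Data processing through the decision of Detector 2 gives
\[
(1-\alpha_{n,2})\log\frac1{\beta_{n,2}}\le I(M;X^n)+1 .
\]
Every achievable tuple, and hence every point of $\region$, thus satisfies
\[
(1-\epsilon_2)\,\theta_2\le1-\Lambda_1+R_2 .
\]
With $R_2=0$, this excludes the tuple in (a). With $R_2=\epsilon_2=0$, it gives $\Lambda_1\le1-\theta_2$, which proves (b). \hfill$\square$

\end{document}
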